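# Optimal last-iterate rates for sufficiently bilinear min-max optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Abernethy, Lai and Wibisono showed that Hamiltonian Gradient Descent converges linearly on nonconvex-nonconcave objectives that are "sufficiently bilinear." We find the exact amount of bilinearity needed and the optimal rate. Suppose the objective is $L$-smooth in each player and its cross derivative, which may vary from point to point, has singular values in $[\gamma,\Gamma]$. Whenever $\gamma>L$, a first-order method halves the gradient norm every $O(\kappa)$ gradient evaluations, where $\kappa=\Gamma/(\gamma-L)$. The earlier guarantee is of order at least $\kappa^2$, and it requires a stronger coupling and a Lipschitz Hessian. At $\gamma=L$, where the Hessian may be singular and the weak Minty condition may fail, our method has an $O(1/k)$ last-iterate rate. Both rates are optimal up to absolute constants, even among randomized algorithms. For $\gamma<L$, we determine up to a constant factor the best accuracy attainable without exponentially many queries.

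## 1 Introduction

We study the unconstrained problem
$$\min_{x\in\mathbb R^d}\max_{y\in\mathbb R^d} g(x,y),$$
where $g$ is smooth but need not be convex in $x$ or concave in $y$. Such problems arise in adversarial training. Averaging the iterates is not justified for them, so one looks for guarantees on the last iterate.

Abernethy, Lai and Wibisono [ALW19] found that a strong interaction between the players can take the place of convexity. Let $g$ be $L$-smooth in each argument, with the singular values of $\nabla^2_{xy}g$ in $[\gamma,\Gamma]$. Let $\rho,\mu\ge0$ be uniform lower bounds on the singular values of $\nabla^2_{xx}g$ and $\nabla^2_{yy}g$. Their main result, Theorem 3.4 in their paper, assumes the *sufficiently bilinear* condition
$$\alpha:=\frac{(\gamma^2+\rho^2)(\gamma^2+\mu^2)-4L^2\Gamma^2}{2\gamma^2+\rho^2+\mu^2}>0. \tag{1}$$
It concerns Hamiltonian Gradient Descent (HGD), which is gradient descent on $\frac12\|\nabla g\|^2$. HGD halves $\|\nabla g\|$ every $O(L_{\mathcal H}/\alpha)$ steps. Here $L_{\mathcal H}=L_1L_3+L_2^2$, where $L_1$ bounds the gradient, $L_2$ bounds the Hessian, and $L_3$ is a Lipschitz constant of the Hessian.

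In the basic case $\rho=\mu=0$, condition (1) reads $\gamma>2L\cdot\Gamma/\gamma$, so it becomes restrictive when the coupling is ill conditioned. The rate is quadratic in the conditioning and depends on third derivatives. Later work gave faster methods under generalizations of monotonicity, but these cover only part of the range $\gamma>L$. This leaves the following question:

> *How strong must the coupling be, and what is the best last-iterate rate it allows?*

**Our contribution.** We answer both parts. Suppose a critical point lies within distance $R$ of the starting point. The optimal number of gradient evaluations for reaching $\|\nabla g\|\le\epsilon$ is as follows; Theorem 3.3 gives the precise statement.

| Coupling | Gradient evaluations |
|---|---|
| $\gamma>L$ | $\Theta\big(\frac{\Gamma}{\gamma-L}\log(1+\frac{(\gamma-L)R}{\epsilon})\big)$ |
| $\gamma=L$ | $\Theta(\Gamma R/\epsilon)$ |
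| $\gamma<L$ and $\epsilon\ge240(L-\gamma)R$ | $\Theta(\Gamma R/\epsilon)$ |
| $\gamma<L$ and $\epsilon\le(L-\gamma)R/80$ | at least exponential in $d$ |

The upper bounds need no third derivatives or Hessian-vector products, and they hide no logarithmic factors. They come from letting each player move so as to make the *opponent* stationary.

Section 2 gives background. Section 3 presents the algorithm and its rates, and Section 4 derives the rates from a few lemmas. Section 5 contains extensions. The longer proofs are in the appendices.

## 2 Background

### 2.1 Preliminaries

Norms are Euclidean or operator norms. We write $z=(x,y)$ and $\xi=(\nabla_xg,-\nabla_yg)$, so that $\|\xi\|=\|\nabla g\|$. The Hessian blocks are $A=\nabla^2_{xx}g$, $B=\nabla^2_{yy}g$ and $C=\nabla^2_{xy}g$. Constants in $O(\cdot)$ and $\Theta(\cdot)$ are absolute.

**Definition 2.1.** Let $L\ge0$ and $0<\gamma\le\Gamma$. The class $\mathcal G(L,\gamma,\Gamma)$ consists of the $C^2$ functions $g:\mathbb R^d\times\mathbb R^d\to\mathbb R$, for any $d$, such that at every point $\|A\|,\|B\|\le L$ and the singular values of $C$ lie in $[\gamma,\Gamma]$.

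We use two known results.

**Theorem 2.2** (Hadamard; see [OR70]). *Let $\Phi:\mathbb R^d\to\mathbb R^d$ be $C^1$, with all singular values of its Jacobian at least $\gamma>0$ everywhere. Then $\Phi$ is a diffeomorphism of $\mathbb R^d$. Consequently $\Phi^{-1}$ is $1/\gamma$-Lipschitz.*

**Theorem 2.3** ([LK21, Theorem 4.1]). *Let $F$ be monotone and $\Lambda$-Lipschitz, with $F(\bar\zeta)=0$. Starting from $\zeta_0$, $n$ steps of the fast extragradient method (FEG) evaluate $F$ at most $2n$ times and return $\zeta$ with $\|F(\zeta)\|\le2\Lambda\|\zeta_0-\bar\zeta\|/n$.*

### 2.2 Notions of convergence

As in [ALW19], we measure progress by $\|\xi\|$. If all critical points are min-max solutions, as in the convex-concave case, then convergence to a critical point solves the game.

Fix $L,\gamma,\Gamma,R$, all known to the algorithm. Consider the objectives in $\mathcal G(L,\gamma,\Gamma)$ that have a critical point within distance $R$ of the starting point $a$. Let $N(\epsilon)$ be the least number of gradient queries with which some randomized algorithm, on every such objective, outputs a point with $\|\xi\|\le\epsilon$ with probability at least $1/2$. Our own algorithms are deterministic.

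### 2.3 Related work

**Monotone problems.** Azizian et al. [AMLG20] proved linear rates for extragradient when $\xi$ is monotone with a nonsingular Jacobian. Anchoring, which goes back to Halpern [Hal67], gives optimal rates for monotone equations and fixed points [YR21, LK21, PR22]. Optimal rates are also known for quadratic games [IAGM20, SA25] and for strongly convex-strongly concave games with nonlinear coupling [PDD+27].

**Structured nonmonotone problems.** The closest results assume interaction dominance [GLWM20, HLG22], or an inequality
$$\langle\xi(z)-\xi(z'),z-z'\rangle\ge-\varrho\|\xi(z)-\xi(z')\|^2.$$
When required only for a solution $z'$, this is the weak Minty condition [DDJ21]. When it holds for all pairs and $\xi$ is $\Lambda$-Lipschitz, accelerated rates are known for $\varrho\Lambda<1/2$ [LK21] and, up to a logarithm, for $\varrho\Lambda<1$ [AKW24]. With restarts, these methods already improve on HGD when $L\Gamma/\gamma^2$ is small. Section 3.2 shows that none of these conditions reaches the threshold $\gamma=L$.

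**Ideas we build on.** For $g=f(x)+c\,x^\top y-h(y)$, the contraction underlying our method was used in [ALW19, Appendix F] to prove uniqueness of the critical point. Our inner objective is one player's term of the regularized Nikaido–Isoda function [HK09]; see also [RCJ19]. Our outer analysis adapts the potential of [Dia20]. The inexact Halpern schemes of [Dia20, AKW24] use increasingly accurate inner solves, whereas ours uses a fixed relative accuracy.

Mildly expansive fixed-point problems are studied in [Dia25, BCL26], and exponential lower bounds for related constrained problems appear in [HPV89, BCCH26]. Our quadratic lower bound uses the known technique of a chain with independently rotated layers; see [PDD+27] and its references.

## 3 Anchored Indifference Iteration

Let $g\in\mathcal G(L,\gamma,\Gamma)$. By Theorem 2.2, there are unique points $Y(x)$ and $X(y)$ such that
$$\nabla_xg(x,Y(x))=0,\qquad\nabla_yg(X(y),y)=0.$$
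Thus $Y(x)$ is the action of the second player that makes the first player indifferent, to first order, at $x$. Define the *indifference map*
$$T(x,y)=(X(y),Y(x)).$$
Its fixed points are exactly the critical points of $g$.

Evaluating $T$ means solving two nonlinear systems whose Jacobians need be neither symmetric nor monotone. In Section 4.1 we construct a gradient-based routine $P$ for this task. Given $z=(x,y)$ and a guess $w=(w_x,w_y)$ for $Tz$, it returns $P(z,w)=(\hat x,\hat y)$ with
$$\|\nabla_xg(x,\hat y)\|\le\tfrac\gamma4\|w_y-Y(x)\|,\qquad\|\nabla_yg(\hat x,y)\|\le\tfrac\gamma4\|w_x-X(y)\|. \tag{2}$$
When $L\le2\gamma$, a call to $P$ costs $O(\Gamma/\gamma)$ gradient evaluations.

The *Anchored Indifference Iteration* (AII) with anchor $a$ starts from $z^1=a$ and $h^0=0$. For $k\ge1$ it sets
$$
\begin{aligned}
w^k&=P\big(z^k,\;z^k-\tfrac{k-1}{k}h^{k-1}\big),\\
h^k&=z^k-w^k,\\
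z^{k+1}&=\tfrac1{k+1}a+\tfrac k{k+1}\big(z^k-\tfrac12h^k\big).
\end{aligned}\tag{3}
$$
The reported iterate is $w^k$.

### 3.1 Convergence rates for AII

Our first theorem holds up to and including the threshold.

**Theorem 3.1.** *Let $g\in\mathcal G(L,\gamma,\Gamma)$ with $L\le\gamma$, and let $z^*$ be a critical point. Each iteration of AII uses $O(\Gamma/\gamma)$ gradient evaluations, and for all $k\ge1$,*
$$\|\xi(w^k)\|\le\frac{8\gamma\|a-z^*\|}{k}.$$

Restarting gives our main result.

**Theorem 3.2.** *Let $g\in\mathcal G(L,\gamma,\Gamma)$ with $L<\gamma$, and put $\kappa=\Gamma/(\gamma-L)$. Then $g$ has a unique critical point $z^*$. Given any $a^0$, let $a^{j+1}$ be the iterate $w^K$ of AII with anchor $a^j$, where $K=\lceil16\gamma/(\gamma-L)\rceil$. Each round uses $O(\kappa)$ gradient evaluations, and for all $j\ge1$,*
$$\|\xi(a^j)\|\le2^{-j}(\gamma-L)\|a^0-z^*\|\le2^{-j}\|\xi(a^0)\|.$$

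Neither the rates nor the threshold can be improved.

**Theorem 3.3.** *There is an absolute constant $c>0$ such that the following hold for $0<\epsilon\le c\,\Gamma R$.*

1. *If $L<\gamma$ and $\kappa\ge2$, then $N(\epsilon)=\Theta\big(\kappa\log(1+(\gamma-L)R/\epsilon)\big)$.*
2. *If $L\ge\gamma$ and $\epsilon\ge240(L-\gamma)R$, then $N(\epsilon)=\Theta(\Gamma R/\epsilon)$.*
3. *If $L>\gamma$ and $\epsilon\le(L-\gamma)R/80$, then $N(\epsilon)=\infty$. In dimension $d$, at least $2^{d-2}-1$ queries are needed, even if each query also returns the Hessian.*

### 3.2 Explanation of the condition $\gamma>L$

**Comparison with (1).** Suppose (1) holds and $L\ge\gamma$. Then $\gamma^2+\rho^2\le2L^2$, so $\gamma^2+\mu^2>2\Gamma^2$ and hence $\mu>\Gamma$. Likewise $\rho>\Gamma$. So (1) implies $\gamma>L$ unless both diagonal blocks dominate the coupling everywhere. We return to that weakly coupled case in Section 5.

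The converse fails by an arbitrarily large factor: for $\rho=\mu=0$, our condition admits values of $L$ that are $2\Gamma/\gamma$ times larger. It also covers the example in [ALW19, Appendix E], where $L=3$, $\gamma=\Gamma=4$ and $\rho=\mu=0$. That example does not in fact satisfy (1), since $256<576$.

**Comparison of rates.** Suppose both conditions hold, with $\Gamma=\sup\|C\|$. The quantity $\alpha$ increases with $\rho$ and $\mu$, which are at most $L$. Therefore
$$\alpha\le\frac{(\gamma^2+L^2)^2-4L^2\gamma^2}{2(\gamma^2+L^2)}\le(\gamma-L)^2,\qquad\text{so}\qquad\frac{L_{\mathcal H}}\alpha\ge\kappa^2+\frac{L_1L_3}{(\gamma-L)^2}.$$
Theorem 3.2 replaces this cost by $O(\kappa)$.

**Comparison with later conditions.** Consider
$$g(x,y)=\tfrac L2(\|x\|^2+\|y\|^2)+x^\top\operatorname{diag}(\gamma,\Gamma)\,y.$$
Interaction dominance requires $\gamma^2/(\eta+L)\ge L$ for some $\eta>L$, and hence $\gamma>\sqrt2L$. For $\gamma>L$, inverting the Jacobian of $\xi$ shows that the best weak Minty parameter is $\varrho=L/(\gamma^2-L^2)$. Since $\Lambda=\Gamma+L$, the condition $\varrho\Lambda<1$ requires $\gamma^2>L\Gamma+2L^2$.

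At $\gamma=L$, no finite $\varrho$ exists. Indeed, on the plane of the first coordinates, $\|\xi\|^2=2\gamma^2(x_1+y_1)^2$, while for any critical point $z^*$,
$$\langle\xi,z-z^*\rangle=\gamma(x_1+y_1)(x_1-y_1-x_1^*+y_1^*).$$

## 4 Proofs of the convergence rates

The analysis has two parts. A Polyak–Łojasiewicz (PL) inequality lets us approximate $T$ quickly, and a potential argument shows that (3) tolerates the errors. Throughout, $g\in\mathcal G(L,\gamma,\Gamma)$.

### 4.1 The PL condition for a partial Hamiltonian

Fix $x$, put $\lambda=4\max\{L,\gamma\}$, and define
$$\psi(u,y)=g(x,y)-g(x+u,y)-\tfrac\lambda2\|u\|^2,\qquad\mathcal H_x(y)=\max_u\psi(u,y).$$
The function $\mathcal H_x$ plays the role of $\|\nabla_xg(x,y)\|^2/(2\lambda)$, but its curvature is controlled without third derivatives. Indeed,
$$\tfrac34\lambda I\preceq-\nabla^2_{uu}\psi\preceq\tfrac54\lambda I,\qquad\|\nabla^2_{yy}\psi\|\le\tfrac\lambda2,\qquad\|\nabla^2_{uy}\psi\|\le\Gamma. \tag{4}$$

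**Lemma 4.1.** *Let $u(y)$ maximize $\psi(\cdot,y)$. Then $\mathcal H_x(Y(x))=0$, and for all $y$,*
$$\tfrac38\lambda\|u(y)\|^2\le\mathcal H_x(y)\le\frac{5\lambda}{8\gamma^2}\|\nabla\mathcal H_x(y)\|^2.$$

*Proof.* Since $\psi(0,y)=0$, (4) places $\mathcal H_x(y)$ between $\frac38\lambda\|u(y)\|^2$ and $\frac58\lambda\|u(y)\|^2$. At $y=Y(x)$ the maximizer is $0$. By the envelope theorem,
$$\nabla\mathcal H_x(y)=\nabla_yg(x,y)-\nabla_yg(x+u(y),y).$$
Theorem 2.2, applied to $\nabla_yg(\cdot,y)$, shows that this vector has norm at least $\gamma\|u(y)\|$. ∎

An inexact proximal point method on $\mathcal H_x$ gives the next lemma, which we prove in Appendix A.

**Lemma 4.2.** *Given $x$, $v_0$ and $\theta\in(0,1)$, one can compute $v$ with $\|\nabla_xg(x,v)\|\le\theta\gamma\|v_0-Y(x)\|$ using*
$$O\Big(\frac{\lambda(\Gamma+\lambda)}{\gamma^2}\log\frac{\lambda}{\theta\gamma}\Big)$$
*gradient evaluations.*

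The routine $P$ applies Lemma 4.2 twice with $\theta=1/4$, the second time with the players exchanged. For $L\le2\gamma$ this costs $O(\Gamma/\gamma)$ evaluations.

**Lemma 4.3.** *The map $T$ is $(L/\gamma)$-Lipschitz, and $\gamma\|z-Tz\|\le\|\xi(z)\|$. Moreover, $\hat w=P(z,w)$ satisfies*
$$\|\hat w-Tz\|\le\tfrac14\|w-Tz\|, \tag{5}$$
$$\|\xi(\hat w)\|\le L\|z-\hat w\|+\tfrac\gamma4\|w-Tz\|. \tag{6}$$

*Proof.* By implicit differentiation, the Jacobians of $Y$ and $X$ are $-C^{-1}A$ and $-C^{-\top}B$, evaluated at $(x,Y(x))$ and $(X(y),y)$ respectively. Both have norm at most $L/\gamma$.

Theorem 2.2 gives $\gamma\|v-Y(x)\|\le\|\nabla_xg(x,v)\|$ for every $v$, and similarly for $X$. Taking $v=y$ gives the bound on $\|z-Tz\|$. Taking $v=\hat y$ and using (2) gives (5).

Finally, $\nabla g(\hat x,\hat y)$ is within $L\|z-\hat w\|$ of $(\nabla_xg(x,\hat y),\nabla_yg(\hat x,y))$. Together with (2), this gives (6). ∎

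### 4.2 Proofs of Theorems 3.1 and 3.2

The warm start in (3) prevents the errors of $P$ from accumulating. We prove this in Appendix B.

**Lemma 4.4.** *Let $T$ be any nonexpansive map with a fixed point within distance $R$ of $a$, and let $P$ be any routine satisfying (5). Then the iteration (3) satisfies*
$$\|z^k-Tz^k\|\le4R/k,\qquad\|h^k\|\le5R/k.$$

*Proof of Theorem 3.1.* The map $T$ is nonexpansive by Lemma 4.3. Put $R=\|a-z^*\|$. By Lemma 4.4, the guess passed to $P$ at step $k$ is within
$$\|z^k-Tz^k\|+\tfrac{k-1}k\|h^{k-1}\|\le9R/k$$
of $Tz^k$. Hence (6) gives $\|\xi(w^k)\|\le(5L+\frac94\gamma)R/k\le8\gamma R/k$. ∎

*Proof of Theorem 3.2.* Now $T$ is a contraction, so it has a unique fixed point $z^*$, and
$$(\gamma-L)\|z-z^*\|\le\gamma\|z-Tz\|\le\|\xi(z)\|.$$
Theorem 3.1 and the choice of $K$ give
$$\|\xi(a^{j+1})\|\le\tfrac12(\gamma-L)\|a^j-z^*\|\le\tfrac12\|\xi(a^j)\|.$$
The rate follows by induction. A round costs $K\cdot O(\Gamma/\gamma)=O(\kappa)$ evaluations. ∎

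### 4.3 Proof of Theorem 3.3

We need one more upper bound, proved in Appendix C, and two hard families, constructed in Appendices D and E.

**Lemma 4.5.** *Suppose a critical point lies within distance $R$ of $a$, and let $k\ge1$ be an integer.*

*(a) For any $L$, $O(k)$ gradient evaluations suffice to reach $\|\xi\|\le18\Gamma R/k+60LR$.*

*(b) If $\gamma<L\le2\gamma$, then $O(k\Gamma/\gamma)$ evaluations suffice to reach $\|\xi\|\le360\gamma R/k+27(L-\gamma)R$.*

**Lemma 4.6.** *Let $L\le\gamma$, and set*
$$m=\frac{\Gamma+\gamma}2,\qquad r=1-\frac{\gamma-L}m,\qquad n=N+2,\qquad Z=\sum_{j=0}^{n-1}r^{2j}.$$
*For every randomized algorithm making $N$ queries, there is a quadratic $g\in\mathcal G(L,\gamma,\Gamma)$ with a critical point at distance $R$ from $a$ on which, with probability greater than $1/2$, the output satisfies $\|\xi\|\ge mRr^{n-1}/(2Z)$.*

**Lemma 4.7.** *Let $L>\gamma$. In every dimension $d$ there is a finite family in $\mathcal G(L,\gamma,\Gamma)$, each member having a critical point within distance $R$ of $a$, with the following property. On a uniformly random member, an algorithm making $N$ queries to $(g,\nabla g,\nabla^2g)$ reaches $\|\xi\|\le(L-\gamma)R/80$ with probability at most $2(N+1)2^{-d}$.*

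*Proof of Theorem 3.3.* Part 3 follows from Lemma 4.7.

For the upper bounds, we first show that $N(\epsilon)=O(\Gamma R/\epsilon)$ whenever $\epsilon\ge240(L-\gamma)R$. If $\epsilon\ge120LR$, use Lemma 4.5(a). Otherwise $L<2\gamma$ and $\epsilon<240\gamma R$, and we use Theorem 3.1 or Lemma 4.5(b) with $k=\lceil720\gamma R/\epsilon\rceil$. This proves the upper bound in part 2, and in part 1 when $\epsilon\ge(\gamma-L)R$. Theorem 3.2 covers the rest of part 1.

For the lower bound in part 2, apply Lemma 4.6 to the subclass $\mathcal G(\gamma,\gamma,\Gamma)$. There $r=1$, so $N+2\ge\Gamma R/(4\epsilon)$.

For the lower bound in part 1, write $r=e^{-t}$. Then
$$\frac{r^{n-1}}Z=\frac{\sinh t}{\sinh nt}\ge\frac{1-r}{e^{nt}-1},\qquad\frac1t\ge\frac r{1-r}\ge\frac{\kappa-1}2\ge\frac\kappa4.$$
Since $m(1-r)=\gamma-L$, Lemma 4.6 forces
$$N+2\ge\frac\kappa4\log\Big(1+\frac{(\gamma-L)R}{2\epsilon}\Big).$$
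The right side is at least $\frac14\log(1+\Gamma R/(2\epsilon))$. So in both parts the additive $2$ is absorbed once $c$ is small enough. ∎

## 5 Extensions

**Unequal smoothness.** Suppose $\|A\|\le L_x$ and $\|B\|\le L_y$, with $L_x,L_y>0$. Following [WL20], pass to $g(sx,y/s)$ with $s^4=L_y/L_x$. This function lies in $\mathcal G(\sqrt{L_xL_y},\gamma,\Gamma)$. Thus $\gamma^2>L_xL_y$ suffices, and the rescaled gradient norm halves every $O(\Gamma/(\gamma-\sqrt{L_xL_y}))$ evaluations. If $g$ is linear in $y$, as in [ALW19, Theorem 3.3], we may take $L_y=\gamma^2/(4L_x)$. The cost per halving is then $O(\Gamma/\gamma)$ for every $L_x$.

**General-sum games.** Let the players have losses $g_1,g_2\in\mathcal G(L,\gamma,\Gamma)$, whose full gradients can be queried, and put $\xi=(\nabla_xg_1,\nabla_yg_2)$. Define $Y$ from $g_1$ and $X$ from $g_2$. Lemmas 4.1–4.3 treat the two maps separately, so Theorems 3.1 and 3.2 hold for the zeros of $\xi$ with the same proofs.

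**The weakly coupled case of (1).** For completeness, we treat the case left aside in Section 3.2. The diagonal blocks of $(\nabla^2g)^2$ are at least $(\gamma^2+\rho^2)I$ and $(\gamma^2+\mu^2)I$, and its off-diagonal block has norm at most $2L\Gamma$. The least eigenvalue of a positive definite $2\times2$ matrix is at least its determinant divided by its trace. Hence (1) gives $(\nabla^2g)^2\succeq\alpha I$.

It follows that $(u,v)\mapsto g(u+v)$ belongs to $\mathcal G(L_2,\sqrt\alpha,L_2)$. Lemma 4.2 at $u=0$, together with Theorem 2.2, reduces $\|\xi\|$ by a factor $\theta$ in
$$O\Big(\frac{L_2^2}\alpha\log\frac{2L_2}{\theta\sqrt\alpha}\Big)$$
evaluations. So the hypotheses on $L_1$ and $L_3$ can be dropped in every case of (1). We do not claim that this last rate is optimal.

## A Proof of Lemma 4.2

**The proximal problem.** Define
$$E(v)=\min_y\Big\{\mathcal H_x(y)+\tfrac\lambda2\|y-v\|^2\Big\},\qquad F_v(u,y)=\big(-\nabla_u\psi,\ \nabla_y\psi+\lambda(y-v)\big).$$
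By (4), $F_v$ is $\frac\lambda2$-strongly monotone and $(\Gamma+\frac32\lambda)$-Lipschitz. One evaluation uses two gradients of $g$.

The unique zero $\bar\zeta(v)=(\bar u,\bar y)$ of $F_v$ is the saddle point of $\psi(u,y)+\frac\lambda2\|y-v\|^2$. Hence $\bar y$ attains $E(v)$, $\bar u=u(\bar y)$, and $\nabla\mathcal H_x(\bar y)=\lambda(v-\bar y)$. Strong monotonicity shows that $\bar\zeta$ is $2$-Lipschitz. With $s=\|\bar y-v\|$, Lemma 4.1 and $\lambda\ge4\gamma$ give
$$\tfrac38\big(\|\bar u\|^2+s^2\big)\le\frac{E(v)}\lambda\le\Big(\frac{5\lambda^2}{8\gamma^2}+\frac12\Big)s^2\le\frac{\lambda^2}{\gamma^2}s^2. \tag{7}$$

**The method.** Start from $\zeta_0=(0,v_0)$. Given $\zeta_j=(u_j,v_j)$, obtain $\zeta_{j+1}$ by running $60+\lceil40\Gamma/\lambda\rceil$ steps of FEG on $F_{v_j}$ from $\zeta_j$.

Write $\bar\zeta(v_j)=(\bar u_j,\bar y_j)$, $s_j=\|\bar y_j-v_j\|$ and $D_j=\|\zeta_j-\bar\zeta(v_j)\|$. Theorem 2.3 and strong monotonicity give
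$$\|F_{v_j}(\zeta_{j+1})\|\le\lambda D_j/20,\qquad\|\zeta_{j+1}-\bar\zeta(v_j)\|\le D_j/10. \tag{8}$$

**Contraction.** Using $\bar y_j$ as a candidate in the definition of $E(v_{j+1})$, we get
$$E(v_{j+1})\le E(v_j)-\tfrac\lambda2s_j^2+\tfrac\lambda{200}D_j^2.$$
Also $D_{j+1}\le D_j/10+2\|v_{j+1}-v_j\|\le\frac3{10}D_j+2s_j$, so $D_{j+1}^2\le\frac9{50}D_j^2+8s_j^2$. Put $W_j=E(v_j)/\lambda+D_j^2/32$. These two estimates and (7) yield
$$W_{j+1}\le\frac{E(v_j)}\lambda-\frac{s_j^2}4+\frac{D_j^2}{64}\le\Big(1-\frac{\gamma^2}{4\lambda^2}\Big)W_j.$$
The candidate $Y(x)$ gives $E(v_0)\le\frac\lambda2\|v_0-Y(x)\|^2$. Since $D_0^2=\|\bar u_0\|^2+s_0^2$, (7) then gives $W_0\le\|v_0-Y(x)\|^2$.

**The output.** The first block of $F_v(u,y)$ is $\nabla_xg(x+u,y)+\lambda u$. By (8), (7) and $L\le\lambda/4$,
$$\|\nabla_xg(x,v_{j+1})\|\le\tfrac\lambda{20}D_j+\tfrac54\lambda\|u_{j+1}\|\le\lambda\big(\tfrac54\|\bar u_j\|+\tfrac7{40}D_j\big)\le4\lambda\sqrt{W_j}.$$
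We may therefore return $v_{j+1}$ with $j=\lceil8(\lambda/\gamma)^2\log(4\lambda/(\theta\gamma))\rceil$. Each step costs $O(1+\Gamma/\lambda)$ gradients. ∎

## B Proof of Lemma 4.4

Let $G(z)=z-Tz$. Nonexpansiveness of $T$ is equivalent to
$$\langle G(z)-G(z'),z-z'\rangle\ge\tfrac12\|G(z)-G(z')\|^2. \tag{9}$$
Put $G_k=G(z^k)$ and $s_k=z^k-a$. With $p_0=e_0=0$, define
$$p_k=kG_k,\qquad e_k=kh^k-p_k,\qquad\delta_k=p_{k+1}-p_k.$$
The guess at step $k+1$ differs from $Tz^{k+1}$ by $(\delta_k-e_k)/(k+1)$. So (5) gives
$$\|e_{k+1}\|\le\tfrac14\|\delta_k-e_k\|\qquad(k\ge0). \tag{10}$$

For $k\ge1$, the update (3) can be written in two ways:
$$k(s_{k+1}-s_k)=-s_{k+1}-\tfrac12(p_k+e_k),\qquad(k+1)(s_{k+1}-s_k)=-s_k-\tfrac12(p_k+e_k).$$
Expanding squares also gives the identity
$$k(k+1)\|G_{k+1}-G_k\|^2=\|\delta_k\|^2-(k+1)\|G_{k+1}\|^2+k\|G_k\|^2.$$
Apply (9) to $z^{k+1}$ and $z^k$, multiply by $k(k+1)$, and substitute:
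$$\langle p_k,s_k\rangle-\langle p_{k+1},s_{k+1}\rangle-\tfrac12\langle\delta_k,p_k+e_k\rangle\ge\tfrac12\big(\|\delta_k\|^2-(k+1)\|G_{k+1}\|^2+k\|G_k\|^2\big).$$
Hence the potential
$$V_k=\tfrac14\|p_k\|^2+\langle p_k,s_k\rangle-\tfrac k2\|G_k\|^2+\|e_k\|^2$$
satisfies
$$V_{k+1}-V_k\le-\tfrac14\|\delta_k\|^2-\tfrac12\langle\delta_k,e_k\rangle+\|e_{k+1}\|^2-\|e_k\|^2.$$
The second term on the right is at most $\frac18\|\delta_k\|^2+\frac12\|e_k\|^2$. By (10), the third is at most $\frac18\|\delta_k\|^2+\frac18\|e_k\|^2$. So $V_k$ is nonincreasing. Moreover, $V_1=-\frac14\|G_1\|^2+\|e_1\|^2\le0$ by (10).

Applying (9) to $z^k$ and the fixed point gives $\langle p_k,s_k\rangle\ge\frac k2\|G_k\|^2-R\|p_k\|$. Thus $V_k\le0$ implies
$$\big(\tfrac12\|p_k\|-R\big)^2+\|e_k\|^2\le R^2.$$
Therefore $\|p_k\|\le4R$ and $\|e_k\|\le R$, which gives both claims. ∎

## C Proof of Lemma 4.5

Let $z^*$ be a critical point with $\|z^*-a\|\le R$.

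**(a)** If $L=0$, then $\xi$ is monotone and Theorem 2.3 applies directly. Otherwise $F(z)=\xi(z)+2L(z-a)$ is $L$-strongly monotone and $(\Gamma+3L)$-Lipschitz. Since $\|F(z^*)\|\le2LR$, the zero of $F$ is within $3R$ of $a$. After $k$ steps of FEG,
$$\|F(z)\|\le6(\Gamma+3L)R/k,\qquad\|z-a\|\le\|F(z)\|/L+3R.$$
Hence $\|\xi(z)\|\le3\|F(z)\|+6LR\le18\Gamma R/k+60LR$.

**(b)** Let $q=L/\gamma\in(1,2]$ and $T'z=a+q^{-2}(Tz-a)$. This map is a $1/q$-contraction, and $\|T'z^*-z^*\|\le(1-q^{-2})R$. Its fixed point is therefore within $2R$ of $z^*$, and within $3R$ of $a$. The routine
$$P'(z,w)=a+q^{-2}\big(P(z,a+q^2(w-a))-a\big)$$
satisfies (5) for $T'$.

Run (3) with $P'$, and put $z=z^k$ and $\Delta=\|z-T'z\|$. Lemma 4.4 gives $\Delta\le12R/k$, and the contraction property gives $\|z-a\|\le3R+q\Delta/(q-1)$. Since $z-Tz=q^2(z-T'z)-(q^2-1)(z-a)$,
$$\|z-Tz\|\le(2q^2+q)\Delta+3(q^2-1)R\le120R/k+9(q-1)R.$$
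Return $\hat w=P(z,z)$. By (5) and (6),
$$\|\xi(\hat w)\|\le\big(\tfrac54L+\tfrac14\gamma\big)\|z-Tz\|\le3\gamma\|z-Tz\|.\qquad∎$$

## D Proof of Lemma 4.6

**The instance.** Take $a=0$. Let $Q_1,\dots,Q_{n-1}$ be independent, uniformly random orthogonal $p\times p$ matrices, where $p$ is large. On $(\mathbb R^p)^n$ define
$$S(v_1,\dots,v_n)=(0,Q_1v_1,\dots,Q_{n-1}v_{n-1}),\qquad M=mI-\tfrac{\Gamma-\gamma}2S.$$
The singular values of $M$ lie in $[\gamma,\Gamma]$, and $M-LS=m(I-rS)$.

Fix a unit vector $u_1$. Put $u_{j+1}=Q_ju_j$, $e=(u_1,0,\dots,0)$ and $\nu=R/\sqrt{2Z}$. For $x=(x',x'')$ and $y=(y',y'')$, let
$$g(x,y)=\langle x',\,My''-LSx''-m\nu e\rangle+\langle y',\,Mx''-LSy''-m\nu e\rangle.$$
Its Hessian blocks are
$$A=B=-L\begin{pmatrix}0&S\\S^\top&0\end{pmatrix},\qquad C=\begin{pmatrix}0&M\\M^\top&0\end{pmatrix},$$
so $g\in\mathcal G(L,\gamma,\Gamma)$. Let $v_j=\nu r^{j-1}u_j$. The point with $x'=y'=0$ and $x''=y''=v$ is critical and has norm $R$.

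**A small gradient locates $u_n$.** At any point, put $s=x''+y''$. Then
$$\nabla_{x'}g+\nabla_{y'}g=m(I-rS)(s-2v).$$
The last block row of $(I-rS)^{-1}$ has norm $\sqrt Z$, so $\|\xi\|\ge m\|s_n-2v_n\|/\sqrt{2Z}$. If $\|\xi\|<mRr^{n-1}/(2Z)$, it follows that $\|s_n-2v_n\|<\|v_n\|$. This implies $s_n\ne0$ and
$$\langle u_n,s_n/\|s_n\|\rangle^2>3/4. \tag{11}$$

**The algorithm cannot locate $u_n$.** A query can be answered from two products with each $Q_j$ and two with each $Q_j^\top$. We reveal these products one at a time, in decreasing order of $j$. At every moment $Q_j$ is known on a subspace $K_j$ of dimension at most $4N$.

Given the history, including the algorithm's random seed, the matrices remain independent. Each is uniform among the orthogonal matrices with its known restriction to $K_j$. Let $\Pi_j$ be the projection onto $K_j$, and put $\tau=1/(p-4N)$. The vector $u_j$ depends only on $Q_1,\dots,Q_{j-1}$. Hence every unit vector $w$ determined by the history satisfies
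$$\mathbb E\langle u_{j+1},w\rangle^2\le\mathbb E\langle Q_j\Pi_ju_j,w\rangle^2+\tau. \tag{12}$$

Let $\pi_j^i$ be the value of $\mathbb E\|\Pi_ju_j\|^2$ after $i$ queries, and consider query $i+1$. After known components are removed, each new product has one of two forms.

- A product $Q_jw$, with $w\perp K_j$ a unit vector, increases $\|\Pi_ju_j\|^2$ by $\langle u_j,w\rangle^2$. For $j\ge2$, the space $K_{j-1}$ has not yet changed during this query. So (12) bounds the expected increase by $\pi_{j-1}^i+\tau$.
- A product $Q_j^\top w$, with $w\perp Q_jK_j$ a unit vector, increases it by $\langle u_{j+1},w\rangle^2$. By (12), the expected increase is at most $\tau$.

Thus $\pi_j^{i+1}\le\pi_j^i+2\pi_{j-1}^i+4\tau$ for $j\ge2$. By induction, $\pi_j^i\le2\tau(3^i-1)$ whenever $j>i$.

Since $n-1>N$, (12) and Markov's inequality show that the output satisfies (11) with probability at most $\frac83\cdot3^N\tau$. This is less than $1/2$ for large $p$. It is then less than $1/2$ for some fixed choice of the $Q_j$. ∎

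## E Proof of Lemma 4.7

Take $a=0$. The function $\omega(u)=u_1(1-\|u\|^2)_+^3$ is $C^2$, vanishes outside the unit ball, and has $\nabla\omega(0)=e_1$. For $t=\|u\|\le1$,
$$\|\nabla^2\omega(u)\|\le18t(1-t^2)^2+24t^3(1-t^2)\le24t(1-t^2)<10.$$

Put $s=R/8$ and $\beta=(L-\gamma)s/10$. Choose a maximal $2s$-separated set in the ball of radius $R/2$. By comparing volumes, it has at least $2^d$ points. For each of its points $p$, define
$$\phi_p(x)=\beta\Big(x_1-s\,\omega\Big(\frac{x-p}s\Big)\Big),\qquad g_p(x,y)=\tfrac\gamma2\|x-y\|^2+\phi_p(x)+\phi_p(y).$$
Then $\|\nabla^2\phi_p\|\le L-\gamma$ and $C=-\gamma I$, so $g_p\in\mathcal G(L,\gamma,\Gamma)$. The point $(p,p)$ is critical and has norm less than $R$.

Let $U_p$ be the open ball of radius $s$ about $p$. These balls are disjoint. If neither $x$ nor $y$ lies in $U_p$, then $g_p$ agrees to second order at $(x,y)$ with
$$\tilde g(x,y)=\tfrac\gamma2\|x-y\|^2+\beta(x_1+y_1).$$
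At such a point $\nabla_xg_p+\nabla_yg_p=2\beta e_1$, so $\|\xi\|\ge\sqrt2\beta>(L-\gamma)R/80$.

Fix the random seed and run the algorithm on $\tilde g$. Its $N$ queries and its output meet at most $2(N+1)$ of the balls. For every other $p$, the run on $g_p$ is identical and fails. Averaging over $p$ and the seed proves the lemma. ∎
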